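\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bH}{\mathbb H}
\newcommand{\bL}{\mathbb L}
\newcommand{\bS}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\hA}{\widehat{\mathcal A}}
\newcommand{\hC}{\widehat{\mathcal C}}
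\newcommand{\hQ}{\widehat{\mathcal Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}

\begin{document}

\title{\bf Linear Quadratic Stochastic Control with Operator Coefficients: A Lax--Milgram Proof\\ of Well-Posedness in the Definite Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Wei, Yong and Yu showed that the optimality system of a stochastic linear quadratic problem with operator coefficients is well-posed, provided that the filtration is Brownian, the operator norms are suitably integrable in time, and the weights satisfy the standard positivity condition. This system is a coupled forward-backward stochastic differential equation (FBSDE). We give a short proof of their theorem, with the same hypotheses and the same estimate. In a weighted Hilbert space the FBSDE is a $2\times2$ system of bounded operators, and a rotation of the test functions makes this system coercive. One application of the Lax--Milgram lemma then gives existence, uniqueness and the estimate. The proof needs no continuation, no optimization, and no prior existence theory for the forward or the backward equation with operator coefficients. Those two equations are recovered as a special case.

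\medskip

\noindent{\bf Keywords:} forward-backward stochastic differential equation, operator coefficients, linear quadratic control, open-loop solvability, Lax--Milgram lemma.

\medskip

\noindent{\bf AMS Mathematics Subject Classification.} 93E20, 49N10, 60H10.

\section{Introduction}

In a mean-field linear quadratic (LQ) problem with random coefficients, the state $X(s)$ enters the dynamics through expressions such as $A(s)X(s)+\bar A(s)\E[\widetilde A(s)X(s)]$. Wei, Yong and Yu \cite{WYY} treated all such expressions together, by viewing each one as a bounded operator applied to the random variable $X(s)$. The purpose of this note is to simplify the proof of their well-posedness theorem.

We recall their setting. Let $W$ be a one-dimensional Brownian motion on a complete probability space, let $\{\cF_s\}$ be its augmented natural filtration, and fix $0\les t<T$. The state $X$ takes values in $\R^n$, the control $u$ takes values in $\R^m$, and
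\begin{equation}\label{state}
dX=(\cA X+\cB u+b)\,ds+(\cC X+\cD u+\sigma)\,dW,\qquad X(t)=x\in L^2_{\cF_t}(\Omega;\R^n).
\end{equation}
The cost is
\begin{equation}\label{cost}
\begin{aligned}
J(u)=\E\Big[&\ip{\cG X(T)}{X(T)}+2\ip{g}{X(T)}\\
&+\int_t^T\big(\ip{\cQ X}{X}+2\ip{\cS X}{u}+\ip{\cR u}{u}+2\ip{q}{X}+2\ip{\rho}{u}\big)ds\Big].
\end{aligned}
\end{equation}
At each time $s$, the coefficients $\cA,\cB,\cC,\cD,\cQ,\cS,\cR$ are bounded operators between the spaces $L^2_{\cF_s}$ of the appropriate dimensions, and $\cG$ is a bounded operator on $L^2_{\cF_T}(\Omega;\R^n)$. They need not act pointwise in $\omega$. Write $\cU$ for the space of square integrable, progressively measurable controls.

\medskip

{\bf Problem (OLQ).} Given $(t,x)$, minimize $J(u)$ over $u\in\cU$.

\medskip

The first-order condition for this problem is a coupled FBSDE. The main theorem of \cite{WYY} (Theorem 3.4 there; we follow the numbering of the arXiv version) says that this FBSDE is well-posed under the integrability conditions (H1)--(H2) and the positivity condition (H3) stated below.

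Two routes to this result are known. The proof in \cite{WYY} has four stages: a contraction argument for the forward equation, a second one for the backward equation, an a priori estimate for a one-parameter family of FBSDEs, and a third contraction, repeated along the parameter. The last two stages are the method of continuation \cite{HP,Y97,PW}. The other route is shorter. One shows that $J$ is uniformly convex, takes its minimizer, and derives the FBSDE as the first-order condition; see \cite{MY,SXY} for matrix coefficients, and \cite[Proposition 2.4 and Theorem 3.2]{WYY}. This route still needs the first two stages, to define the state and the adjoint process. For operator coefficients these stages require their own proofs, which are given in \cite[Propositions 2.2 and 2.6]{WYY} and, for a related class of operators, in the recent paper \cite[Section 2]{WY}.

Our proof solves the forward equation, the backward equation and their coupling in a single step. The unknowns are $y=(Y,Z)$ and a pair $p$ that records the drift and the diffusion of $X$. The FBSDE becomes
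\begin{equation}\label{block}
Lp+Ny=f,\qquad L^*y-Mp=h
\end{equation}
in a Hilbert space. Condition (H3) makes $M$ and $N$ nonnegative, and an exponential weight in time makes $L$ coercive. If the two equations are tested against $p+ky$ and $y-kp$, with $k$ large, the whole system is coercive.

The ingredients have precedents. Exponential weights go back to Bielecki \cite{Bi}, and weights built from unbounded Lipschitz constants appear in \cite{EH}. Characterizing a backward equation by testing it against It\^o processes is the transposition method of L\"u and Zhang \cite{LZ}. Keyworth \cite{Ke} takes the drift as the variable and identifies the backward component as a Riesz representative. In his systems the forward equation has no diffusion and each drift depends only on the other component; he solves a definite affine case by the closed range theorem and then uses continuation. Up to signs, \eqref{block} is given by a nonnegative Hamiltonian operator matrix, and the invertibility of such matrices is an established subject \cite{Ku}. Changing test functions to gain coercivity is known as T-coercivity \cite{BC}, and it is related in spirit to Yong's bridges \cite{Y97}. Our contribution is the observation that the whole FBSDE of \cite{WYY} has the form \eqref{block} with $L$ coercive, so that all the intermediate existence theorems can be dropped.

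Section 2 contains the hypotheses and two lemmas on It\^o processes. Section 3 proves the theorem and then deduces the general results of \cite{WYY} on open-loop optimal controls. Section 4 concludes, and an appendix settles a point of measurability.

\section{Preliminaries}

\subsection{Hypotheses and standard tools}

Let $\|\xi\|_2=(\E|\xi|^2)^{1/2}$. We use three spaces $\bS$, $\bL^1$, $\bL^2$ of progressively measurable $\R^n$-valued processes on $[t,T]$, with the respective norms
\[
|X|_{\bS}=\Big\|\sup_{s\in[t,T]}|X(s)|\Big\|_2,\qquad
|\varphi|_1=\Big\|\int_t^T|\varphi|\,ds\Big\|_2,\qquad
|\psi|_2=\Big(\E\int_t^T|\psi|^2ds\Big)^{1/2}.
\]
Elements of $\bS$ have continuous paths, and $|\cdot|_2$ also denotes the norm of $\cU$. By Minkowski's inequality, $|\varphi|_1\les\int_t^T\|\varphi(s)\|_2\,ds$.

For an operator-valued process such as $\cB$, we write $\|\cB(s)\|$ for the operator norm, and $\|\cB\|_{L^r}$ for the norm of $s\mapsto\|\cB(s)\|$ in $L^r(t,T)$. Adjoints and inequalities between these operators refer to the inner product $\E\ip{\cdot}{\cdot}$. As in \cite{WYY}, each operator-valued coefficient is assumed to map square integrable progressively measurable processes to progressively measurable processes. Products, adjoints and $\cR^{-1}$ inherit this property (see the appendix). The hypotheses of \cite{WYY} are the following.

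\medskip

{\bf(H1)} The norms $\|\cA\|_{L^1}$, $\|\cB\|_{L^2}$, $\|\cC\|_{L^2}$, $\|\cD\|_{L^\infty}$ are finite, $b\in\bL^1$ and $\sigma\in\bL^2$.

\medskip

{\bf(H2)} The operators $\cG$, $\cQ(s)$, $\cR(s)$ are self-adjoint, the norms $\|\cQ\|_{L^1}$, $\|\cS\|_{L^2}$, $\|\cR\|_{L^\infty}$ are finite, $g\in L^2_{\cF_T}(\Omega;\R^n)$, $q\in\bL^1$ and $\rho\in\cU$.

\medskip

{\bf(H3)} $\cG\ges0$, and there is a $\delta>0$ such that $\cR(s)\ges\delta I$ and $\cQ(s)-\cS(s)^*\cR(s)^{-1}\cS(s)\ges0$ for all $s$.

\medskip

We rely on four textbook facts; see \cite{KS} for the first three and \cite{Br} for the last.

\smallskip

{\it Doob's inequality.} If $dX=\varphi\,ds+\psi\,dW$ with $X(t)\in L^2_{\cF_t}$, $\varphi\in\bL^1$ and $\psi\in\bL^2$, then
\begin{equation}\label{doob}
|X|_{\bS}\les\|X(t)\|_2+|\varphi|_1+2|\psi|_2.
\end{equation}

{\it It\^o's product rule.} For two such processes $X$ and $X'$,
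\begin{equation}\label{ito}
\E\ip{X(T)}{X'(T)}-\E\ip{X(t)}{X'(t)}=\E\int_t^T\big(\ip{\varphi}{X'}+\ip{X}{\varphi'}+\ip{\psi}{\psi'}\big)ds.
\end{equation}
The local martingale term has mean zero because every other term of the pathwise formula has an integrable supremum.

\smallskip

{\it Martingale representation.} For $\zeta\in L^2_{\cF_T}(\Omega;\R^n)$ there is a $Z\in\bL^2$ such that $\E[\zeta|\cF_s]=\E[\zeta|\cF_t]+\int_t^sZ\,dW$ on $[t,T]$.

\smallskip

{\it The Lax--Milgram lemma.} If a bounded operator $\Gamma$ on a real Hilbert space satisfies $(\Gamma\theta,\theta)\ges\kappa\|\theta\|^2$ for all $\theta$, with $\kappa>0$, then $\Gamma$ is invertible and $\|\Gamma^{-1}\|\les1/\kappa$.

\subsection{A weighted space of drifts and diffusions}

Let $\lambda:[t,T]\to(0,\infty)$ be deterministic and integrable, and put
\[
\mu(s)=\exp\Big(9\int_t^s\lambda(r)\,dr\Big).
\]
Let $\bH$ be the Hilbert space of progressively measurable $\R^n\times\R^n$-valued processes $p=(a,c)$ whose norm $\|p\|$ is finite for the inner product
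\[
(p,p')=\E\int_t^T\mu\big(\lambda\ip{a}{a'}+\ip{c}{c'}\big)ds.
\]
Note that $\bS\times\bL^2\subset\bH$. To each $p=(a,c)\in\bH$ we attach the process
\[
X_p(s)=\int_t^s\mu\lambda a\,dr+\int_t^s\mu c\,dW.
\]

\begin{lemma}\label{lem-forward}
For every $p\in\bH$,
\[
|X_p|_{\bS}\les3\sqrt{\mu(T)}\,\|p\|,\qquad \E\int_t^T\frac\lambda\mu|X_p|^2ds\les\frac18\|p\|^2.
\]
\end{lemma}

\begin{proof}
Since $\int_t^T\mu\lambda\,ds\les\mu(T)$ and $\mu\les\mu(T)$, both $|\mu\lambda a|_1$ and $|\mu c|_2$ are at most $\sqrt{\mu(T)}\,\|p\|$. So \eqref{doob} gives the first bound. For the second, apply \eqref{ito} to $X_p$ and $X_p/\mu$, and use $2\ip{a}{X_p}\les\mu|a|^2+|X_p|^2/\mu$:
\[
0\les\frac{\E|X_p(T)|^2}{\mu(T)}=\E\int_t^T\Big(2\lambda\ip{a}{X_p}-9\frac\lambda\mu|X_p|^2+\mu|c|^2\Big)ds
\les\|p\|^2-8\,\E\int_t^T\frac\lambda\mu|X_p|^2ds.\qedhere
\]
\end{proof}

The processes $X_p$ also serve as test functions for backward equations.

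\begin{lemma}\label{lem-backward}
Let $\xi\in L^2_{\cF_T}(\Omega;\R^n)$, $\varphi\in\bL^1$ and $y=(Y,Z)\in\bH$. Then $Y$ has a representative in $\bS$ satisfying
\begin{equation}\label{strong}
dY=-\varphi\,ds+Z\,dW,\qquad Y(T)=\xi,
\end{equation}
if and only if
\begin{equation}\label{weak}
(y,p)=\E\Big[\ip{\xi}{X_p(T)}+\int_t^T\ip{\varphi}{X_p}\,ds\Big]\qquad\text{for all }p\in\bH.
\end{equation}
In that case $|Y|_{\bS}\les2\|\xi\|_2+3|\varphi|_1$.
\end{lemma}

\begin{proof}
The product rule \eqref{ito} for $Y$ and $X_p$ shows that \eqref{strong} implies \eqref{weak}. For the converse, put
\[
\widetilde Y(s)=\E\Big[\xi+\int_t^T\varphi\,dr\,\Big|\,\cF_s\Big]-\int_t^s\varphi\,dr.
\]
Martingale representation gives a $\widetilde Z\in\bL^2$ such that $(\widetilde Y,\widetilde Z)$ satisfies \eqref{strong}, and Doob's maximal inequality gives $|\widetilde Y|_{\bS}\les2\|\xi\|_2+3|\varphi|_1$. Hence this pair satisfies \eqref{weak}. At most one element of $\bH$ satisfies \eqref{weak}, so $y=(\widetilde Y,\widetilde Z)$.
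\end{proof}

\section{FBSDEs and Open-Loop Optimal Controls}

\subsection{Well-posedness of the coupled system}

Assume (H1)--(H3), and set
\[
\begin{aligned}
\hA&=\cA-\cB\cR^{-1}\cS,&\qquad \hC&=\cC-\cD\cR^{-1}\cS,&\qquad \hQ&=\cQ-\cS^*\cR^{-1}\cS,\\
\hat b&=b-\cB\cR^{-1}\rho,& \hat\sigma&=\sigma-\cD\cR^{-1}\rho,& \hat q&=q-\cS^*\cR^{-1}\rho.
\end{aligned}
\]
For $y=(Y,Z)$ write $v_y=\cR^{-1}(\cB^*Y+\cD^*Z)$. In this notation the FBSDE of \cite[Theorem 3.4]{WYY} is
\begin{equation}\label{fbsde}
\left\{
\begin{aligned}
dX&=(\hA X-\cB v_y+\hat b)\,ds+(\hC X-\cD v_y+\hat\sigma)\,dW,&\quad X(t)&=x,\\
dY&=-(\hA^*Y+\hC^*Z+\hQ X+\hat q)\,ds+Z\,dW,& Y(T)&=\cG X(T)+g.
\end{aligned}\right.
\end{equation}

\begin{theorem}[Wei--Yong--Yu]\label{main}
Assume {\rm(H1)--(H3)}. For every $x\in L^2_{\cF_t}(\Omega;\R^n)$, system \eqref{fbsde} has exactly one solution $(X,Y,Z)\in\bS\times\bS\times\bL^2$. It satisfies
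\begin{equation}\label{estimate}
|X|_{\bS}+|Y|_{\bS}+|Z|_2\les K\Delta,\qquad \Delta:=\|x\|_2+\|g\|_2+|b|_1+|q|_1+|\sigma|_2+|\rho|_2,
\end{equation}
where $K$ depends only on $\|\cA\|_{L^1}$, $\|\cB\|_{L^2}$, $\|\cC\|_{L^2}$, $\|\cD\|_{L^\infty}$, $\|\cQ\|_{L^1}$, $\|\cS\|_{L^2}$, $\|\cR^{-1}\|_{L^\infty}$ and $\|\cG\|$.
\end{theorem}

We first solve the abstract system \eqref{block}.

\begin{lemma}\label{lem-block}
Let $L,M,N$ be bounded operators on a real Hilbert space $\bH$, and let $k>0$. Suppose that $(Lp,p)\ges\frac12\|p\|^2$ for all $p$, and that $M,N$ are self-adjoint with $0\les M,N\les kI$. Then for all $f,h\in\bH$, system \eqref{block} has exactly one solution, and
\[
\|p\|^2+\|y\|^2\les16(1+k^2)\big(\|f\|^2+\|h\|^2\big).
\]
\end{lemma}

\begin{proof}
Expanding $(N(p+2ky),p+2ky)\ges0$ gives $(Ny,p+ky)\ges-\frac1{4k}(Np,p)\ges-\frac14\|p\|^2$. In the same way, $(Mp,kp-y)\ges-\frac14\|y\|^2$. Since $k(Lp,y)$ and $k(L^*y,p)$ cancel,
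\[
\begin{aligned}
&(Lp+Ny,\;p+ky)+(L^*y-Mp,\;y-kp)\\
&\qquad=(Lp,p)+(Ly,y)+(Ny,p+ky)+(Mp,kp-y)\ges\tfrac14\big(\|p\|^2+\|y\|^2\big).
\end{aligned}
\]
So the Lax--Milgram lemma applies on $\bH\times\bH$, with $\kappa=\frac14$, to
\[
\Gamma=\begin{pmatrix}I&-kI\\ kI&I\end{pmatrix}\begin{pmatrix}L&N\\ -M&L^*\end{pmatrix}.
\]
The first factor is $\sqrt{1+k^2}$ times a rotation. Hence the second factor has an inverse of norm at most $4\sqrt{1+k^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $K$ denote any constant with the stated dependence. By the Cauchy--Schwarz inequality,
\[
\|\hA\|_{L^1}+\|\hC\|_{L^2}+\|\hQ\|_{L^1}\les K,\qquad|\hat b|_1+|\hat\sigma|_2+|\hat q|_1\les K\Delta.
\]
We use the space $\bH$ of Section 2.2 with
\[
\lambda(s)=T^{-1}+\|\hA(s)\|+\|\hC(s)\|^2+\|\cB(s)\|^2.
\]
Then $\int_t^T\lambda\,ds\les K$, $1\les\mu\les K$, and $|X_p|_{\bS}\les K\|p\|$ by Lemma \ref{lem-forward}.

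\smallskip

{\it Step 1: the operators.} For $X\in\bS$ and $p,y\in\bH$, define
\[
VX=\Big(\frac{\hA X}{\mu\lambda},\frac{\hC X}{\mu}\Big),\qquad Lp=p-VX_p,\qquad
Ny=\Big(\frac{\cB v_y}{\mu\lambda},\frac{\cD v_y}{\mu}\Big).
\]
The weights are deterministic, so the choice of $\lambda$ gives
\[
\|VX\|^2=\int_t^T\frac1\mu\Big(\frac{\|\hA X\|_2^2}{\lambda}+\|\hC X\|_2^2\Big)ds\les2\,\E\int_t^T\frac\lambda\mu|X|^2ds.
\]
Thus $\|VX\|\les K|X|_{\bS}$, and $\|VX_p\|\les\frac12\|p\|$ by Lemma \ref{lem-forward}. Hence $L$ is bounded and $(Lp,p)\ges\frac12\|p\|^2$.

Since $\|\cB(s)\|^2\les\lambda(s)$, we have $\|Ny\|\les K|v_y|_2\les K\|y\|$. Also $(Ny,y')=\E\int_t^T\ip{v_y}{\cR v_{y'}}\,ds$, so $N$ is self-adjoint and nonnegative. Finally, the bilinear form
\[
\beta(X,X')=\E\Big[\ip{\cG X(T)}{X'(T)}+\int_t^T\ip{\hQ X}{X'}\,ds\Big]
\]
is symmetric, is bounded by $K|X|_{\bS}|X'|_{\bS}$, and is nonnegative by (H3). So $(Mp,p')=\beta(X_p,X_{p'})$ defines a self-adjoint operator with $0\les M\les KI$.

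\smallskip

{\it Step 2: the FBSDE is system \eqref{block}.} Put $X^\circ(s)=x+\int_t^s\hat b\,dr+\int_t^s\hat\sigma\,dW$, and define $f,h\in\bH$ by
\[
f=VX^\circ,\qquad (h,p')=\beta(X^\circ,X_{p'})+\E\Big[\ip{g}{X_{p'}(T)}+\int_t^T\ip{\hat q}{X_{p'}}\,ds\Big]\quad\text{for all }p'\in\bH.
\]
By \eqref{doob} we have $|X^\circ|_{\bS}\les K\Delta$, and therefore $\|f\|+\|h\|\les K\Delta$.

Let $X\in\bS$ and $y=(Y,Z)\in\bH$. By the definitions of $V$ and $N$, the first line of \eqref{fbsde} says that $X=X^\circ+X_p$ with $p=VX-Ny$. Equivalently,
\[
X=X^\circ+X_p\quad\text{for some $p\in\bH$ such that}\quad Lp+Ny=f.
\]
Suppose that this holds. The data $\xi=\cG X(T)+g$ and $\varphi=\hA^*Y+\hC^*Z+\hQ X+\hat q$ of the second line satisfy
\begin{equation}\label{driver}
\|\xi\|_2+|\varphi|_1\les\int_t^T\big(\lambda\|Y\|_2+\sqrt\lambda\,\|Z\|_2\big)ds+K\big(|X|_{\bS}+\Delta\big)\les K\big(\|y\|+\|p\|+\Delta\big).
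\end{equation}
Moreover $\E\int_t^T\ip{\hA^*Y+\hC^*Z}{X_{p'}}\,ds=(y,VX_{p'})$. By Lemma \ref{lem-backward}, $Y$ has a representative in $\bS$ satisfying the second line of \eqref{fbsde} if and only if
\[
(y,p')=(y,VX_{p'})+(Mp,p')+(h,p')\qquad\text{for all }p'\in\bH,
\]
that is, $L^*y-Mp=h$. Passing to this representative changes the random variable $Y(s)$ only for a null set of times, so it affects neither $\varphi$ nor $v_y$.

\smallskip

{\it Step 3: conclusion.} By Step 1 and Lemma \ref{lem-block}, system \eqref{block} has exactly one solution, and $\|p\|+\|y\|\les K\Delta$. By Step 2 and the inclusion $\bS\times\bL^2\subset\bH$, system \eqref{fbsde} has exactly one solution in $\bS\times\bS\times\bL^2$. For this solution, $|X|_{\bS}\les|X^\circ|_{\bS}+K\|p\|$ and $|Z|_2\les\|y\|$, while $|Y|_{\bS}\les K\Delta$ by Lemma \ref{lem-backward} and \eqref{driver}. This proves \eqref{estimate}.
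\end{proof}

\begin{remark}
The eight quantities on which $K$ depends are those listed in \cite[Theorem 3.4]{WYY}. The a priori estimate in that paper passes through the constant $\|\cR\|^2/\delta$ as well. In the argument above, neither $\|\cR\|_{L^\infty}$ nor $T$ enters $K$.
\end{remark}

\subsection{Consequences for Problem (OLQ)}

The state and adjoint equations, which are the starting point in \cite{WYY}, now follow from the theorem. They do not require (H3).

\begin{corollary}\label{cor-decoupled}
Assume {\rm(H1)--(H2)}. For each $u\in\cU$, equation \eqref{state} has exactly one solution $X\in\bS$, and the adjoint equation
\begin{equation}\label{adjoint}
dY=-(\cA^*Y+\cC^*Z+\cQ X+\cS^*u+q)\,ds+Z\,dW,\qquad Y(T)=\cG X(T)+g,
\end{equation}
has exactly one solution $(Y,Z)\in\bS\times\bL^2$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with $\cB,\cD,\cQ,\cS,\cG,\rho$ replaced by $0$ and $\cR$ by $I$. The two lines of \eqref{fbsde} are then independent, so each is uniquely solvable for arbitrary data. In the first line take the data $\cB u+b\in\bL^1$ and $\cD u+\sigma\in\bL^2$. In the second take $\cQ X+\cS^*u+q\in\bL^1$ and $\cG X(T)+g$.
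\end{proof}

In particular, $J(u)$ is well defined and finite. For completeness we add Theorem 3.2 and Corollary 3.9 of \cite{WYY}. The argument for these is the usual expansion of the cost, as in \cite{SLY,WYY}, and is not new.

\begin{theorem}\label{thm-optimal}
Assume {\rm(H1)--(H2)}. A control $u\in\cU$ is optimal if and only if $J$ is convex and the processes of Corollary \ref{cor-decoupled} satisfy
\begin{equation}\label{stationary}
\cR u+\cB^*Y+\cD^*Z+\cS X+\rho=0\qquad\text{a.e., a.s.}
\end{equation}
\end{theorem}

\begin{proof}
For $w\in\cU$, let $X^w$ and $J^0(w)$ be the state and the cost when $x,b,\sigma,g,q,\rho$ all vanish. By \eqref{ito} for $Y$ and $X^w$,
\[
\E\Big[\ip{\cG X(T)+g}{X^w(T)}+\int_t^T\ip{\cQ X+\cS^*u+q}{X^w}\,ds\Big]=\E\int_t^T\ip{\cB^*Y+\cD^*Z}{w}\,ds.
\]
For $\alpha\in\R$, the control $u+\alpha w$ has state $X+\alpha X^w$. Therefore
\[
J(u+\alpha w)-J(u)=\alpha^2J^0(w)+2\alpha\,\E\int_t^T\ip{\cR u+\cB^*Y+\cD^*Z+\cS X+\rho}{w}\,ds.
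\]
This is nonnegative for all $\alpha$ and $w$ exactly when $J^0\ges0$ and \eqref{stationary} holds. The same identity shows that $J^0\ges0$ is equivalent to the convexity of $J$.
\end{proof}

\begin{corollary}
Assume {\rm(H1)--(H3)}. Then Problem {\rm(OLQ)} has exactly one optimal control, namely
\begin{equation}\label{control}
u=-\cR^{-1}(\cB^*Y+\cD^*Z+\cS X+\rho),
\end{equation}
where $(X,Y,Z)$ is the solution of \eqref{fbsde}.
\end{corollary}

\begin{proof}
With $\widetilde w=w+\cR^{-1}\cS X^w$, we have $J^0(w)=\beta(X^w,X^w)+\E\int_t^T\ip{\cR\widetilde w}{\widetilde w}\,ds\ges0$. So $J$ is convex. Condition \eqref{stationary} is equivalent to \eqref{control}, which defines an element of $\cU$ and turns \eqref{state} and \eqref{adjoint} into \eqref{fbsde}. Now apply Theorems \ref{main} and \ref{thm-optimal}.
\end{proof}

\section{Conclusion}

Under (H1)--(H3), the well-posedness theorem of \cite{WYY} follows from one weighted energy inequality, one use of martingale representation, and one application of the Lax--Milgram lemma. The coefficients enter only through their norms, their adjoints and the signs in (H3), so operators cost no more effort than matrices. Positivity is used in an essential way in Lemma \ref{lem-block}, and we make no claim about the well-posedness of the coupled system for indefinite weights.

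\section{Appendix}

The statement of \eqref{fbsde} presupposes that products, adjoints and $\cR^{-1}$ preserve progressive measurability. This is used without comment in \cite{WYY}, and we verify it here.

Let $(e_j)$ be an orthonormal basis of the separable space $L^2_{\cF_T}$ of the relevant dimension, and let $e_j(s)$ be the continuous martingale $\E[e_j|\cF_s]$. Any family $\eta(s)\in L^2_{\cF_s}$ has the expansion
\[
\eta(s)=\sum_j\eta_j(s)\,e_j(s),\qquad\eta_j(s)=\E\ip{\eta(s)}{e_j},
\]
and the partial sums have norm at most $\|\eta(s)\|_2$. If $\eta$ is progressively measurable, then each $\eta_j$ is measurable by Fubini's theorem. Conversely, if each $\eta_j$ is measurable, the series converges in $L^2$ for the measure $(1+\|\eta(s)\|_2^2)^{-1}ds\,d\mathbb P$. Its sum is a progressively measurable process that equals $\eta(s)$ for almost every $s$.

Now let $\cB$ be any of the coefficients, and let $\eta,\zeta$ be progressively measurable and square integrable at almost every time. By the criterion just proved, the identities
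\[
\cB(s)\eta(s)=\sum_j\eta_j(s)\,\cB(s)e_j(s),\qquad
\E\ip{\cB(s)^*\zeta(s)}{e_j}=\E\ip{\zeta(s)}{\cB(s)e_j(s)}
\]
show that $\cB\eta$ and $\cB^*\zeta$ are processes of the same kind. This covers products and adjoints. Under (H2)--(H3), the inverse is covered by the series $\cR^{-1}=r^{-1}\sum_{i\ges0}(I-\cR/r)^i$ with $r=\|\cR\|_{L^\infty}$, which converges in operator norm for almost every $s$. Finally, the norms of all these operators are measurable in $s$. For example, $\|\cB(s)\|$ is the supremum of $\|\cB(s)\E[\xi|\cF_s]\|_2$ over a countable dense set of $\xi$ in the unit ball of $L^2_{\cF_T}$.

\end{document}
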